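# Sharp regularity of optimal controls for state constrained integral equations with Abel kernels

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the interior regularity of bounded extremals of control problems for nonlinear Volterra equations with kernel $(t-s)^{\alpha-1}$, $0<\alpha<1$, and any finite number of running state constraints. The hypotheses are smooth data, linear independence of the constraints, the strong Legendre–Clebsch condition, and either a continuous control, or dynamics affine and cost quadratic in the control. Nothing is assumed on the contact sets. The Lipschitz continuity known for $\alpha=1$ is lost. The control is log-Lipschitz when the constraints form no obtuse corner. Otherwise it is Hölder continuous, with an explicit exponent depending on $\alpha$ and on the angles of the corner. The multipliers have Hölder continuous densities. Linear-quadratic examples show that the estimates are optimal for every $\alpha$ and every Gram matrix of the constraints.

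**Key-words:** Optimal control, state constraint, weakly singular integral equations, Hölder continuity, fractional obstacle problem, maximal angle of a cone.

## 1 Introduction

Abel's kernel $(t-s)^{\alpha-1}$ is the standard description of long memory in viscoelasticity and anomalous diffusion, and it turns Caputo differential equations into integral equations; see [21]. Pontryagin's principle for such equations was obtained by Lin and Yong [18], and by Moon [19] in the presence of running state constraints. The multipliers of these constraints are measures, so the optimality system gives no immediate information on the regularity of the control.

For differential equations, the basic result is due to Hager [15]: with linearly independent first order state constraints and a coercivity condition, the control and the multipliers are Lipschitz functions of time, whatever the contact sets. Extensions can be found in Galbraith and Vinter [13] and Bonnans [3]. Bonnans and de la Vega [4] proved the same property for integral equations with smooth kernels, whose optimality conditions were developed further in [5, 11]. They pointed out the difficulty of defining the order of a state constraint for an integral equation, and asked for an analysis of other systems with memory. All these works deal with integer orders. With Abel's kernel the order is $\alpha$, and we know of no regularity theorem in that case.

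We show that Hager's conclusion is false for every $\alpha\in(0,1)$, and we find the optimal statement that replaces it inside the time interval. Assume that the constraints are linearly independent, that the strong Legendre–Clebsch condition holds, and that the control is continuous (bounded is enough for control-affine dynamics with a cost quadratic in the control). Then the Hölder exponent of the control is

$$\beta(G):=1-\frac1\pi\arcsin\big(\kappa(G)\sin\pi\alpha\big).\tag{1}$$

Here $G$ is the Gram matrix of the constraints, and $\kappa(G)\in[0,1)$ measures how obtuse a corner they form. When $\kappa(G)=0$, as for a single constraint, exactly one logarithm is lost. The best general estimate therefore depends on the geometry of the constraints, which is not the case in Hager's theorem.

After freezing the coefficients, the optimality system becomes a vector obstacle problem for the fractional Laplacian. For a scalar unknown, the optimal regularity $C^{1+\alpha}$ is due to Athanasopoulos and Caffarelli [2] when $\alpha=1/2$, and to Caffarelli, Salsa and Silvestre [6] in general. Rüland and Shi [20] treat the Lamé system by reduction to a scalar problem. With several coupled constraints there is in general no comparison principle, and our examples show that $C^{1+\alpha}$ regularity fails. Exponents depending on an angle are familiar for conformal maps and for minimal surfaces in a wedge [16]. The number $\kappa(G)$ is built from the maximal angle of a convex cone, studied by Iusem and Seeger [17].

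We use the alternative optimality system of [15, 4], the extension of Caffarelli and Silvestre [7], Almgren's frequency [1], and Campanato's iteration [8]. The central step is a convexity inequality (proposition 4.3). Its proof uses Weiss' energy [22] and a competitor of the kind introduced for scalar problems by Colombo, Spolaor and Velichkov [10]; see also Carducci [9]. Hager's lemma is replaced by an induction on the number of constraints, in the spirit of Gromov and Schoen [14].

Section 2 contains the statements. Section 3 derives the alternative optimality system, and section 4 studies the model problem. The regularity theorem is proved in section 5 and its sharpness in section 6. Open questions are listed in section 7, and three technical lemmas are proved in the appendix.

We write $t_\pm:=\max(\pm t,0)$, denote Hölder classes by $C^b$, and let the constant $C$ change from line to line.

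## 2 Setting and statement of the main results

### 2.1 Setting

Fix $\alpha\in(0,1)$. Let $k(t):=t^{\alpha-1}/\Gamma(\alpha)$ for $t>0$, and $k(t):=0$ otherwise. The problem is

$$(P)\qquad\begin{cases}\operatorname{Min}\displaystyle\int_0^T\ell(t,u_t,y_t)\,dt+\phi(y_0,y_T);\\ \text{(i)}\quad y_t=y_0+\int_0^tk(t-s)f(t,s,u_s,y_s)\,ds;\\ \text{(ii)}\quad g(t,y_t)\le0,\quad t\in[0,T];\\ \text{(iii)}\quad\Phi(y_0,y_T)\in K.\end{cases}$$

Here $u_t\in\mathbb R^m$, $y_t\in\mathbb R^n$, the maps $g$ and $\Phi$ have finitely many components, $K$ is closed and convex, and $f,g,\ell,\phi,\Phi$ are of class $C^\infty$. Set

$$I_+v:=k*v,\qquad I_-\mu(t):=\int k(s-t)\,d\mu_s,\qquad D^\alpha x(t):=\frac{\alpha}{\Gamma(1-\alpha)}\int_0^\infty\frac{x_t-x_{t-\tau}}{\tau^{1+\alpha}}\,d\tau.\tag{2}$$

The following facts are classical [21], and hold for Hilbert-valued functions. The symbols of $I_\pm$ and $D^\alpha$ are $(\pm i\xi)^{-\alpha}$ and $(i\xi)^\alpha$. The operators $I_+$ and $D^\alpha$ are inverse to each other on distributions vanishing near $-\infty$. If $v$ is integrable with compact support and $x=I_+v$, the expression of $D^\alpha x$ in (2), truncated to $\tau>\varepsilon$, converges to $v$ in $L^1$. On such functions $v$, the operators $I_\pm$ improve local regularity from $L^p$ to $L^{p'}$ when $1/p'>1/p-\alpha$, from $L^\infty$ to $C^\alpha$, and from $C^b$ to $C^{b'}$ when $b'<b+\alpha$.

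For $\lambda\geq0$ and a finite row-vector measure $dp$ on $[0,T]$, the *Hamiltonian* is defined for a.a. $t$ by

$$H[\lambda,p](t,u,y):=\lambda\ell(t,u,y)-\int_{(t,T]}k(s-t)\,dp_s\,f(s,t,u,y).\tag{3}$$

For $\alpha=1$ and $p_{T+}=0$, an integration by parts gives the Hamiltonian of [4].

**Definition 2.1.** Let $\bar u$ be locally bounded and $\bar y$ continuous on $[0,T)$, and let them satisfy $(P)$(i)–(ii) there. We call $(\bar u,\bar y)$ an *extremal* if there are $\bar\lambda\geq0$ and finite measures $d\bar p$, $d\bar\eta$ on $[0,T]$ such that, on $(0,T)$,

$$-d\bar p=D_yH\,dt+\sum_iD_yg_i\,d\bar\eta_i,\qquad D_uH=0\ \text{ a.e.},\qquad d\bar\eta_i\geq0,\qquad g_i\,d\bar\eta_i=0.\tag{4}$$

Here $H=H[\bar\lambda,\bar p]$, and all functions are evaluated along $(\bar u,\bar y)$.

For a local solution of $(P)$ with bounded control, (4) follows from the Fritz John rule in $L^\infty\times C([0,T])$, the measure $-d\bar p$ being the multiplier of the state equation. We will not need the end point conditions.

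### 2.2 Statement of the regularity theorem

Fix an extremal and an open interval $J\subset(0,T)$. We may discard the constraints that are nowhere active in $J$. Write $g=(g_1,\dots,g_r)$, $r\geq1$, for those that are kept. Our hypotheses are as follows.

**(H1)** Either (a) $\bar u$ is continuous on $J$, or (b) $f$ is affine, and $\ell$ is a polynomial of degree at most two, w.r.t. $u$.

**(H2)** The matrix $B_t:=D_yg(t,\bar y_t)D_uf(t,t,\bar u_t,\bar y_t)$ is onto for all $t\in J$.

**(H3)** For some $c>0$, $R_t:=D^2_{uu}H(t,\bar u_t,\bar y_t)\geq c\,\mathrm{Id}$ for a.a. $t\in J$.

Hypotheses (H1)(a), (H2) and (H3) correspond to those of [4, theorem 5.1], except that (H3) is required there on a subspace only. The *Gram matrix* of the constraints is

$$G_t:=B_tR_t^{-1}B_t^\top.$$

We will see that it has a continuous representative, which we always use.

Let $G$ be a symmetric positive definite matrix of order $r$, with principal submatrices $G_S$. Define

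$$\kappa(G):=\max\Big\{\big(-x^\top G_S^{-1}x'\big)_+:\ \emptyset\neq S\subset\{1,\dots,r\},\ \ x,x'\in\mathbb R_+^S,\ \ x^\top G_S^{-1}x=x'^\top G_S^{-1}x'=1\Big\}.\tag{5}$$

This is a continuous function of $G$. It is less than $1$, since an orthant contains no line. Hence $\max(\alpha,1-\alpha)<\beta(G)\le1$. Finally set

$$\omega_\beta(h):=h^\beta\quad\text{if }\beta<1,\qquad\omega_1(h):=h(1+|\log h|).$$

**Theorem 2.2.** *Let an extremal satisfy* (H1)–(H3)*, and let $\beta$ be such that*

$$\max(\alpha,1-\alpha)<\beta\le\beta(G_t)\quad\text{for all }t\in J.\tag{6}$$

*Then, on every compact subinterval of $J$ and for a suitable representative of $\bar u$,*

$$|\bar u_t-\bar u_s|\le C\omega_\beta(|t-s|),\qquad\bar\eta\in C^{1+\beta-\alpha},\qquad g(\cdot,\bar y)\in C^{\alpha+\beta}.\tag{7}$$

A number $\beta$ satisfying (6) exists on every relatively compact subinterval of $J$. Equality is allowed in the second inequality of (6), and the next result shows that one cannot go further.

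**Theorem 2.3.** *Let $\alpha\in(0,1)$, $t_0\in(0,T)$, and let $G$ be any symmetric positive definite matrix of order $r$. There is $u^d\in C^\infty(\mathbb R;\mathbb R^r)$ such that the problem*

$$\operatorname{Min}\ \frac12\int_0^T(u_t-u_t^d)^\top G^{-1}(u_t-u_t^d)\,dt;\qquad y_t=\int_0^tk(t-s)u_s\,ds\geq0,\quad t\in[0,T],$$

*has a unique solution. It is a bounded extremal satisfying* (H1)–(H3) *on $(0,T)$ with $G_t=G$. With $\beta=\beta(G)$, we have*

$$\lim_{h\downarrow0}\frac{|\bar u_{t_0+h}-\bar u_{t_0}|}{\omega_\beta(h)}>0,$$

*and neither of the last two exponents in* (7) *can be increased near $t_0$.*

**Remark 2.4.** We have $\kappa(G)=0$ iff all $G_S^{-1}$ have nonnegative entries. This holds iff $G_{ij}\le0$ for all $i\neq j$: take $|S|=2$ for necessity, and use the nonnegativity of the inverse of a Stieltjes matrix for sufficiency. For $r=2$, $\kappa(G)=(G_{12})_+/\sqrt{G_{11}G_{22}}$. For instance, let $y=I_+u$ be confined to a plane sector of opening $\vartheta<\pi$, with running cost $\frac12|u-u^d|^2$ and $\alpha=\frac12$. Then the exponent is $\min(1,\frac32-\frac\vartheta\pi)$.

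## 3 The alternative optimality system

Theorem 2.2 is local, so we fix $t_*\in J$. The words "near $t_*$" refer to a neighborhood that may be reduced finitely many times. The sign $\simeq$ means equality near $t_*$ up to a $C^\infty$ function.

### 3.1 Alternative multiplier and costate

We first remove the dependence of $f$ on its first variable, by the familiar device of a function-valued state. Let $\mathrm{ev}_t$ be the evaluation at $t$ on the Hilbert space $H^{10}(0,T;\mathbb R^n)$. It is a $C^9$ function of $t$. In this space, set

$$\mathbf y_t:=\bar y_0+\int_0^tk(t-s)f(\cdot,s,\bar u_s,\bar y_s)\,ds,\qquad\mathbf p_t:=-\int_{(t,T]}k(s-t)\,\mathrm{ev}_s^*\,d\bar p_s^\top.$$

Then $\mathrm{ev}_t\mathbf y_t=\bar y_t$, and $\mathbf p$ is integrable. Define

$$\mathbf f(t,u,\mathbf y):=f(\cdot,t,u,\mathrm{ev}_t\mathbf y),\qquad\mathbf g(t,\mathbf y):=g(t,\mathrm{ev}_t\mathbf y),$$

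$$\mathbf H(t,u,\mathbf y,\mathbf p):=\bar\lambda\ell(t,u,\mathrm{ev}_t\mathbf y)+\langle\mathbf p,\mathbf f(t,u,\mathbf y)\rangle,\qquad N_t:=D_{\mathbf y}\mathbf g(t,\mathbf y_t).$$

Thus $\mathbf H(t,u,\mathbf y_t,\mathbf p_t)=H(t,u,\bar y_t)$.

Let $\chi$ be smooth, with values in $[0,1]$ and compact support in $J$, and equal to $1$ near $t_*$. View $\mu:=\chi\,d\bar\eta$ as a column vector. The *alternative multiplier* is $q:=I_-\mu\geq0$. By (4),

$$\mathbf p\simeq I_-(\chi\nabla_{\mathbf y}\mathbf H)+I_-(N^*\mu).\tag{8}$$

**Lemma 3.1.** *The function $\mathbf p$ is essentially bounded near $t_*$. For a suitable choice of $\chi$, the function $q$ is bounded on $\mathbb R$, and*

$$|\mu|([t,t+h])\le Ch^{1-\alpha}.\tag{9}$$

*Proof.* By (H1), $F_t:=D_u\mathbf f(t,\bar u_t,\mathbf y_t)$ is continuous. Since $N_tF_t=B_t$, by (H2) there is $\hat u$ such that all components of $N_sF_t\hat u$ are at least $1$ for $s,t$ near $t_*$. Take $\chi$ supported there. Then

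$$\sum_iq_{i,t}\le\langle I_-(N^*\mu)(t),F_t\hat u\rangle.$$

Now $\langle\mathbf p_t,F_t\hat u\rangle=-\bar\lambda D_u\ell\,\hat u$ is bounded, and $|\nabla_{\mathbf y}\mathbf H|\le C(1+|\mathbf p|)$. So (8) gives

$$|q|+|\mathbf p|\le C+CI_-(\chi|\mathbf p|)\quad\text{a.e. near }t_*.$$

Finitely many gains of integrability show that $\mathbf p$ and $q$ are essentially bounded near $t_*$. The components of $q$ are lower semicontinuous, so their bound holds at every point there. Replacing $\chi$ by a smaller cut-off supported in that neighborhood makes $q$ bounded on $\mathbb R$. Finally, $q_{i,t-h}\geq k(2h)\mu_i([t,t+h])$. □

The *alternative costate* is $\mathbf p^1:=\mathbf p-N^*q$. By (8),

$$\mathbf p^1\simeq I_-(\chi\nabla_{\mathbf y}\mathbf H)+\mathbf c,\qquad\mathbf c_t:=\int k(s-t)(N_s-N_t)^*\,d\mu_s.\tag{10}$$

### 3.2 Derivative of order $\alpha$ of the state constraint

Let $\bar{\mathbf f}_t:=\mathbf f(t,\bar u_t,\mathbf y_t)$ on an interval $[0,T']$, $T'<T$, containing the support of $\chi$, and $\bar{\mathbf f}_t:=0$ elsewhere. We now regard $\mathbf y=\bar y_0+I_+\bar{\mathbf f}$ as a bounded $C^\alpha$ function on $\mathbb R$. Set

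$$w_t:=-\chi_t\,\mathbf g(t,\mathbf y_t),\qquad\Delta(t,\tau):=w_t-w_{t-\tau}+\chi_tN_t(\mathbf y_t-\mathbf y_{t-\tau}).$$

Taylor's formula gives $|\Delta|\le C\min(1,\tau+\tau^{2\alpha})$. Passing to the limit in the truncated integrals (2), we obtain

$$v:=D^\alpha w=\Theta-\chi N\bar{\mathbf f},\qquad\Theta_t:=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{\Delta(t,\tau)}{\tau^{1+\alpha}}\,d\tau.\tag{11}$$

The control appears in this derivative through the matrix $B_t$. In this sense the constraints have order $\alpha$. The function $v$ is bounded, vanishes near $-\infty$, and is $O(t^{-1-\alpha})$ near $+\infty$. In particular $w\in H^\alpha(\mathbb R)$. We have arrived at the system

$$w=I_+v\geq0,\qquad q=I_-\mu,\qquad\mu\geq0,\qquad w_i\,\mu_i=0\quad(1\le i\le r).\tag{12}$$

The lower order terms are collected in $\Xi_t:=(t,\mathbf y_t,\mathbf p_t^1,\Theta_t)$.

**Lemma 3.2.** *The following holds near $t_*$.*

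(i) *$\Xi\in C^{b'}$ for all $b'<\alpha$.*

(ii) *If $\bar u,\mathbf y,\mathbf p\in C^b$ with $0<b<1$, then $\Xi\in C^{b'}$ for all $b'<\min(1,b+\alpha)$.*

(iii) *If in addition $b+\alpha>1$ and $\mu$ has a Hölder continuous density, then $\Xi\in C^{1+\varepsilon}$ for some $\varepsilon>0$.*

*Proof.* The functions $\mathbf y$, $N$ and $I_-(\chi\nabla_{\mathbf y}\mathbf H)$ are of class $C^d$. Here $d=\alpha$ in case (i), $d$ is any number in $(\alpha,\min(1,b+\alpha))$ in case (ii), and $d=1+\varepsilon$ in case (iii). It remains to study $\mathbf c$ and $\Theta$.

Split the integrals in (10) and (11) by smooth cut-offs. The parts where $s$ is away from $t_*$, or $\tau$ away from $0$, are sums of products of $w$, $N$, $\mathbf y$ and smooth functions. They are of class $C^d$. So we may assume that $s$ is close to $t_*$ and that $\tau$ is small. With $\mathbf z_t:=(t,\mathbf y_t)$ and $\delta:=\mathbf z_t-\mathbf z_{t-\tau}$, we then have

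$$\Delta=-\tau D_t\mathbf g(\mathbf z_t)+\Delta_2,\qquad\Delta_2:=\int_0^1(1-\theta)D^2\mathbf g(\mathbf z_t-\theta\delta)(\delta,\delta)\,d\theta.$$

The first term contributes a $C^d$ function to $\Theta$.

a) Let $d<1$ and $h=|t'-t|$. Then $|\Delta_2(t',\tau)-\Delta_2(t,\tau)|\le C\tau^d\min(h,\tau)^d$. Since $d\geq\alpha$, this gives $|\Theta_{t'}-\Theta_t|\le Ch^d(1+|\log h|)$. Next,

$$\mathbf c_{t'}-\mathbf c_t=(N_t-N_{t'})^*q_{t'}+\int\big(k(s-t')-k(s-t)\big)(N_s-N_t)^*\,d\mu_s.$$

The first term, and the integral over $|s-t|\le2h$, are $O(h^d)$ because $q$ is bounded. The rest is at most

$$Ch\int_{|s-t|>2h}|s-t|^{\alpha-2+d}\,d|\mu|_s\le Ch^d,$$

by (9) and a dyadic decomposition. This proves (i) and (ii).

b) In case (iii), $\delta/\tau$ and $\partial_t\delta$ are bounded in $C^\varepsilon$, uniformly in $\tau$. Hence $\|\Delta_2(\cdot,\tau)\|_{C^{1+\varepsilon}}\le C\tau$, and $\Theta\in C^{1+\varepsilon}$. Identifying $\mu$ with its density, we also have

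$$\dot{\mathbf c}_t=-\dot N_t^*q_t-\int_0^\infty\tau k'(\tau)\,\frac{(N_{t+\tau}-N_t)^*}{\tau}\,\mu_{t+\tau}\,d\tau.$$

This is Hölder continuous, since $\tau k'(\tau)$ is locally integrable and the difference quotient is bounded in $C^\varepsilon$. □

### 3.3 Elimination of the control

**Lemma 3.3.** *There are maps $\mathcal U$, $\mathcal V$ of class $C^2$ such that, near $t_*$ and for suitable representatives,*

$$\bar u_t=\mathcal U(\Xi_t,q_t),\qquad v_t=\mathcal V(\Xi_t,q_t),\qquad D_q\mathcal V(\Xi_t,q_t)=G_t,\tag{13}$$

*and $G_t$ is continuous. Set $e:=v-G_{t_*}q$. If $\Xi\in C^d$ with $d<1$, then for every $\varepsilon_0>0$ there is a neighborhood of $t_*$ on which*

$$|e_t-e_s|\le\varepsilon_0|q_t-q_s|+C|t-s|^d.\tag{14}$$

*Proof.* The stationarity condition reads $D_u\mathbf H(t,\bar u_t,\mathbf y_t,\mathbf p^1_t+N_t^*q_t)=0$, that is,

$$B_t^\top q_t=-\bar\lambda\nabla_u\ell-F_t^*\mathbf p_t^1.$$

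In case (H1)(a), hypothesis (H2) and lemma 3.2(i) show that $q$ has a continuous representative. So do $\mathbf p$ and $R$. By (H3), the implicit function theorem gives $\mathcal U$ near $(\Xi_{t_*},q_{t_*})$. In case (H1)(b), $R_t=\bar\lambda D^2_{uu}\ell$ depends only on $(t,\bar y_t)$. Solving a linear equation then gives $\mathcal U$, which is affine in $q$.

In both cases $D_q\mathcal U=-R_t^{-1}B_t^\top$ along the extremal, and substitution in (11) gives (13). For (14), note that $D_q\mathcal V-G_{t_*}$ is small on the segment joining $(\Xi_t,q_t)$ and $(\Xi_s,q_s)$. This follows from the continuity of $q$ in case (a), and from the fact that $D_q\mathcal V$ does not depend on $q$ in case (b). □

## 4 The model problem

### 4.1 Solutions on a half-disc

In this section $G$ is fixed, and $V$ denotes $\mathbb R^r$ with the scalar product $x\cdot x':=x^\top G^{-1}x'$. Set

$$a:=1-2\alpha,\qquad\gamma_0:=\max(1,2\alpha),\qquad\gamma_1:=\min(2,1+2\alpha),$$

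so that $\gamma_0<\alpha+\beta(G)<\gamma_1$.

Let $\Omega_\rho:=\{(t,z):t^2+z^2<\rho^2,\ z>0\}$, and let $\mathcal H$ be the space $H^1(\Omega_1;V)$ with weight $z^a$. The *energy* of $X$ is $\int z^a|\nabla X|^2$. We use the standard properties of $\mathcal H$, see [12, 7]: Poincaré inequalities, compact embedding in weighted $L^2$, continuous traces in weighted $L^2$ on half-circles, and a continuous trace $\operatorname{tr}X\in H^\alpha$ on $\{z=0\}$.

We also use the extension theorem [7]. The least energy of a function on the half-plane with trace $x\in H^\alpha(\mathbb R)$ is $c_\alpha\|D^\alpha x\|_2^2$, where $c_\alpha>0$. The minimizer solves $\operatorname{div}(z^a\nabla X)=0$, and its conormal derivative $-\lim_{z\downarrow0}z^a\partial_zX$ is $c_\alpha(-\partial_t^2)^\alpha x$.

An *admissible cone* is a set

$$\mathcal C=\{x\in V:\ x_i\geq0\ (i\in S),\ x_i=0\ (i\in S_0)\},$$

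where $S$ and $S_0$ are disjoint. We call $X\in\mathcal H$ a *$\mathcal C$-solution* if $\operatorname{tr}X\in\mathcal C$ a.e. and

$$\int z^a\nabla X\cdot\nabla\Psi\geq0\tag{15}$$

for all $\Psi\in\mathcal H$ vanishing near the unit half-circle such that $\operatorname{tr}(X+\Psi)\in\mathcal C$. Equivalently, such perturbations do not decrease the energy.

Let $\mathcal P$ be the space of functions $l(t)+nz^{2\alpha}$, with $l$ affine and $n\in V$. For these, the integral in (15) equals $-2\alpha\int n\cdot\operatorname{tr}\Psi\,dt$. Define

$$\|X\|_\rho:=\|X(\rho\,\cdot)\|_{\mathcal H},\qquad E(X,\rho):=\min_{P\in\mathcal P}\|X-P\|_\rho.$$

We call $E$ the *excess*. Both quantities increase by at most a constant factor when $\rho$ is reduced by a bounded factor.

Let $\bar S:=S\cup S_0$, $L:=\{x:x_{\bar S}=0\}$, $\mathcal C_1:=\mathcal C\cap L^\perp$ and $V_1:=\operatorname{span}\mathcal C_1$. Then $\mathcal C=L\oplus\mathcal C_1$, and the coordinates $(x_i)_{i\in S}$ identify $(V_1,\mathcal C_1)$ with $(\mathbb R^S,\mathbb R_+^S)$. On $L^\perp$ we have $x\cdot x'=x_{\bar S}^\top G_{\bar S}^{-1}x'_{\bar S}$. Therefore

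$$x\cdot x'\geq-\kappa(G)|x||x'|\quad\text{for all }x,x'\in\mathcal C_1.\tag{16}$$

A $\mathcal C$-solution splits orthogonally into three $\mathcal C$-solutions. The one with values in $V_1$ will be called *reduced*. The one with values in $L$ solves a homogeneous Neumann problem on $\{z=0\}$. The one with values in $(L\oplus V_1)^\perp$ solves a homogeneous Dirichlet problem.

In this section we use the coordinates $(t,z)=e^s(\cos\vartheta,\sin\vartheta)$, and subscripts $s,\vartheta$ denote derivatives. Let $(\cdot,\cdot)_\circ$ and $|\cdot|_\circ$ be the scalar product and norm of $L^2((0,\pi),\sin^a\vartheta\,d\vartheta)$. Separation of variables gives, for the Neumann and Dirichlet parts respectively, the orthogonal expansions

$$\sum_{j\geq0}c_je^{js}\psi_j(\vartheta),\qquad\sum_{j\geq0}c_je^{(2\alpha+j)s}\varphi_j(\vartheta).\tag{17}$$

The normalized eigenfunctions $\psi_j$ and $\varphi_j$ are ultraspherical polynomials of degree $j$ in $\cos\vartheta$, multiplied by $\sin^{2\alpha}\vartheta$ in the second case. The angular eigenvalue of a term of degree $\lambda$ is $\lambda(\lambda+a)$.

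The terms of degree less than $\gamma_1$ belong to $\mathcal P$. Since $\mathcal P$ is finite dimensional, on each of these two closed spaces of solutions the distance to $\mathcal P$ is equivalent to the distance to the span of those terms. So both parts satisfy

$$E(X,\rho)\le C\rho^{\gamma_1}E(X,1).\tag{18}$$

**Lemma 4.1.** *Let $X,W\in\mathcal H$, with $\operatorname{tr}W\in\mathcal C$. Assume that* (15) *holds for every $\Psi$ vanishing on the unit half-circle such that $\operatorname{tr}(W+\Psi)\in\mathcal C$. Then there is a $\mathcal C$-solution $Z$ with $\|X-Z\|_1\le C\|X-W\|_1$, where $C$ depends only on $\alpha$.*

*Proof.* Let $Z=W+\Psi$ minimize the energy over these $\Psi$. Then $\int z^a\nabla Z\cdot\nabla\Psi\le0\le\int z^a\nabla X\cdot\nabla\Psi$. Hence

$$\int z^a|\nabla\Psi|^2\le\int z^a\nabla(X-W)\cdot\nabla\Psi.$$

We conclude with the Cauchy–Schwarz and Poincaré inequalities. □

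### 4.2 A convexity inequality

Set $M(s):=|X(s,\cdot)|_\circ^2$. The energy in $\Omega_{e^s}$ is

$$\mathcal D(s)=\int_{-\infty}^se^{as'}\big(|X_s|_\circ^2+|X_\vartheta|_\circ^2\big)\,ds'.$$

The next lemma is Almgren's computation.

**Lemma 4.2.** *For a $\mathcal C$-solution and a.a. $s<0$,*

$$\mathcal D=e^{as}(X,X_s)_\circ,\qquad|X_\vartheta|_\circ^2=|X_s|_\circ^2+a(X,X_s)_\circ,\qquad M''=4|X_s|_\circ^2.\tag{19}$$

*If $X\neq0$, then $M>0$, and the frequency $\mathcal N:=M'/(2M)$ is nonnegative and nondecreasing. If $\mathcal N$ is constant, $X$ is homogeneous of that degree. Moreover, with $\rho=e^s$,*

$$M(s)\le C\|X\|_\rho^2,\qquad\|X\|_\rho^2\le C(1+\mathcal N(s))M(s),\qquad\|X\|_{\rho/2}^2\le CM(s).\tag{20}$$

*Proof.* Let $\zeta(s)$ be smooth, constant near $-\infty$ and zero near $0$. The variations $(1+\varepsilon\zeta)X$ and $X(s+\varepsilon\zeta(s),\vartheta)$ keep the trace in $\mathcal C$. Differentiate their energies at $\varepsilon=0$, and let $\zeta$ tend to the indicator function of a half-line. We get $\mathcal D=e^{as}(X,X_s)_\circ$ and $a\mathcal D=e^{as}(|X_\vartheta|_\circ^2-|X_s|_\circ^2)$. Differentiating the absolutely continuous function $M'=2e^{-as}\mathcal D$ completes the proof of (19).

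By the Cauchy–Schwarz inequality, $MM''\geq(M')^2$. So $\log M$ is convex where it is finite, and $M$ cannot reach zero unless it vanishes identically. The case of equality gives the homogeneity. Finally, (20) follows from the trace inequality, the relation $M'=2e^{-as}\mathcal D$, and the monotonicity of $M$ and $\mathcal D$. □

Formula (1) enters through the following proposition.

**Proposition 4.3.** *Let $\gamma=\alpha+\beta$, with $\gamma_0<\gamma\le\alpha+\beta(G)$. Every $\mathcal C$-solution satisfies*

$$(X_s-\gamma X,\ X_s-\gamma_0X)_\circ\geq0\quad\text{for a.a. }s.\tag{21}$$

*Equivalently, $h(s):=e^{-2\gamma s}M(s)$ satisfies $h''+2(\gamma-\gamma_0)h'\geq0$. For reduced solutions,* (21) *also holds with $2\alpha$ in place of $\gamma_0$.*

*Proof.* The equivalence follows from $M''=4|X_s|_\circ^2$. The Neumann and Dirichlet parts satisfy (21), since no degree in (17) lies in $(\gamma_0,\gamma)$. So let $X$ be reduced, and set $Q:=X_s-\gamma X$ and $\nu:=\gamma-2\alpha$. It suffices to prove that

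$$|Q|_\circ^2+\nu(Q,X)_\circ\geq0,$$

because this inequality remains true when $\nu$ is decreased to $\gamma-\gamma_0$.

For a.a. $s$, (19) holds and $X(s,\cdot)$ has finite angular energy, with end values $x_+,x_-\in\mathcal C_1$. Fix such an $s$, and rescale so that $s=0$. Consider the quadratic form

$$\mathcal W(Z):=\int_{\Omega_1}z^a|\nabla Z|^2-\gamma|Z(0,\cdot)|_\circ^2.$$

Note that $2\gamma+a=2\beta+1$. If $Z$ is homogeneous of degree $\gamma$, then $(2\beta+1)\mathcal W(Z)=|Z_\vartheta|_\circ^2-\gamma(\gamma+a)|Z|_\circ^2$ at $s=0$. Let $X^h$ be the $\gamma$-homogeneous extension of $X(0,\cdot)$. By (19),

$$\mathcal W(X)=(Q,X)_\circ,\qquad\mathcal W(X^h)=(Q,X)_\circ+\frac{|Q|_\circ^2}{2\beta+1}.\tag{22}$$

Let $U$ be the $\gamma$-homogeneous solution of $\operatorname{div}(z^a\nabla U)=0$ with trace $x_+t_+^\gamma+x_-t_-^\gamma$, given by lemma 8.1. Write

$$X^h=U+\sum_{j\geq0}c_je^{\gamma s}\varphi_j.$$

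By Green's formula and $U_s=\gamma U$, the function $U$ is $\mathcal W$-orthogonal to all functions with zero trace on $\{z=0\}$. Moreover, $\mathcal W(U)$ is the integral over $(-1,1)$ of its trace times its conormal derivative. By lemma 8.1, it is a positive multiple of

$$\sigma\big(|x_+|^2+|x_-|^2\big)+2x_+\cdot x_-,\qquad\sigma:=\frac{\sin\pi\beta}{\sin\pi\alpha}.$$

Since $\frac12<\beta\le\beta(G)$, we have $\sigma\geq\kappa(G)$. So $\mathcal W(U)\geq0$ by (16).

The terms of the series are $\mathcal W$-orthogonal. Those with $j\geq1$ give nonnegative contributions, since $\gamma<2\alpha+1$. The eigenvalue of $\varphi_0$ is $2\alpha$, and $2\alpha-\gamma(\gamma+a)=-\nu(\gamma+1)$. Thus

$$\mathcal W(X^h)\geq\mathcal W(c_0e^{\gamma s}\varphi_0)=-\frac{\nu(\gamma+1)}{2\beta+1}|c_0|^2.\tag{23}$$

Now replace the term $c_0e^{\gamma s}\varphi_0$ of $X^h$ by $c_0e^{2\alpha s}\varphi_0$, for which $\mathcal W=-\nu|c_0|^2$. This preserves all boundary values and the orthogonality relations. As $2\beta+1=\gamma+1+\nu$, it lowers $\mathcal W$ by $\nu^2|c_0|^2/(2\beta+1)$. The minimality of $X$ and (22) then give $\nu^2|c_0|^2\le|Q|_\circ^2$. Combining this with (22) and (23), we obtain

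$$|Q|_\circ^2+(2\beta+1)(Q,X)_\circ\geq-\frac{\gamma+1}\nu|Q|_\circ^2,$$

which is the desired inequality. □

**Lemma 4.4.** *A reduced solution that is homogeneous of degree $\lambda\in[0,\alpha+\beta(G))$ belongs to $\mathcal P$.*

*Proof.* Let $X=e^{\lambda s}Z(\vartheta)\neq0$. Proposition 4.3 with $\beta=\beta(G)$ gives $\lambda\le2\alpha$. If $\lambda=0$, then $X$ is constant by (19). In general,

$$-(\sin^a\vartheta\,Z')'=\lambda(\lambda+a)\sin^a\vartheta\,Z,\qquad Z(0),Z(\pi)\in\mathcal C_1.$$

If $\lambda=2\alpha$, testing with $\sin^{2\alpha}\vartheta$ gives $Z(0)+Z(\pi)=0$. Both values then vanish, and $X=nz^{2\alpha}$ for some $n$.

If $0<\lambda<2\alpha$, then $\lambda(\lambda+a)$ is below the first Dirichlet eigenvalue. Testing with negative parts gives $Z_i\geq0$ for $i\in S$. So $\bar Z:=\int Z\sin^a\vartheta\,d\vartheta$ is a nonzero element of $\mathcal C_1$. Take $\Psi=\zeta(s)\bar Z$ in (15), with $\zeta$ decreasing from $1$ to $0$. We obtain $\lambda|\bar Z|^2\int e^{(a+\lambda)s}\zeta'\,ds\geq0$, a contradiction. □

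### 4.3 Decay of the excess

The next lemma shows that a large component in $\mathcal P$ removes at least one inequality constraint in the limit. Convergence means weak convergence in $\mathcal H$, together with strong convergence on each $\Omega_\rho$, $\rho<1$.

**Lemma 4.5.** *Let $X^j$ be reduced $\mathcal C$-solutions.*

(i) *If $\|X^j\|_1$ is bounded, a subsequence converges to a reduced $\mathcal C$-solution.*

(ii) *If $E(X^j,1)$ is bounded and $\|X^j\|_1\to\infty$, there are $P^j\in\mathcal P$ such that a subsequence of $X^j-P^j$ converges to a solution for an admissible cone with fewer inequalities than $\mathcal C$.*

*Proof.* Identify $V_1$ with $\mathbb R^S$, with basis $(\mathbf e_i)$. Write $X^j=Z^j+P^j$, with $Z^j$ bounded and $P^j=0$ in case (i). The function $P^j$ is determined by its trace $l^j$ and by the numbers $m_i^j$ such that

$$\int z^a\nabla P^j\cdot\nabla\Psi=\sum_{i\in S}m_i^j\int\operatorname{tr}\Psi_i\,dt.$$

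Along a subsequence, each of $l_i^j$ and $m_i^j$ is bounded or tends to infinity in norm. Absorb the bounded ones in $Z^j$, so that they vanish. Let $S_l$ and $S_m$ be the sets of indices for which $l_i^j$, resp. $m_i^j$, is unbounded. In case (ii), $S_l\cup S_m\neq\emptyset$. We may assume that $Z^j\rightharpoonup Z$. Below, $\zeta$ is any smooth cut-off with values in $[0,1]$ that vanishes near the unit half-circle.

Let $i\in S_l$. Since $l_i^j+\operatorname{tr}Z_i^j\geq0$, every limit of $l_i^j/|l_i^j|$ is a nonzero nonnegative affine function on $(-1,1)$. Hence, on each compact subinterval, $l_i^j\geq c|l_i^j|$ for large $j$, with $c>0$.

Let $i\in S_m$. Testing (15) with $\zeta\mathbf e_i$ shows that $m_i^j\to+\infty$. Testing with $-\zeta(Z_i^j+l_i^j)\mathbf e_i$ gives

$$m_i^j\int\zeta\operatorname{tr}X_i^j\,dt\le C(1+|l_i^j|).$$

This excludes $i\in S_l$, and then implies $\operatorname{tr}Z_i=0$.

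Let $\mathcal C'$ be obtained from $\mathcal C$ by deleting the constraints in $S_l$ and turning those in $S_m$ into equalities. Then $\operatorname{tr}Z\in\mathcal C'$. Take a $V_1$-valued $Y\in\mathcal H$ with trace in $\mathcal C'$. Define $Y^j$ by replacing $Y_i$, for $i\in S_l$, with $\max(Y_i,-\min_{\operatorname{supp}\zeta}l_i^j)$. Then $Y^j\to Y$ in $\mathcal H$, and $\zeta(Y^j-Z^j)$ is an admissible test function for $X^j$. Therefore

$$\int z^a\nabla Z^j\cdot\nabla\big(\zeta(Y^j-Z^j)\big)\geq\sum_{i\in S_m}m_i^j\int\zeta\operatorname{tr}X_i^j\,dt\geq0.$$

The choice $Y=Z$ and the compact embedding give strong local convergence. The choice $Y=Z+\Psi$, with $\zeta=1$ on the support of $\Psi$, then gives (15) for $Z$ and $V_1$-valued $\Psi$. As $\mathcal C'=L\oplus(\mathcal C'\cap V_1)$, the function $Z$ is a $\mathcal C'$-solution. □

**Proposition 4.6.** *For each $\gamma<\alpha+\beta(G)$ there is $C$ such that every $\mathcal C$-solution satisfies*

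$$E(X,\rho)\le C\rho^\gamma E(X,1),\qquad0<\rho\le1.\tag{24}$$

*Proof.* We may assume $\gamma>\gamma_0$, and argue by induction on $|S|$. By (18), the result holds when $S$ is empty, and only nonzero reduced solutions need be considered. Given $\Lambda$, call a radius $\rho$ *good* if $\|X\|_\rho\geq\Lambda E(X,\rho)$.

a) *There are $\theta\in(0,1)$ and $\Lambda$ such that, if $\rho$ is good, then $E(X,\theta\rho)\le\theta^\gamma E(X,\rho)$ and $\theta\rho$ is good.*

Take $\gamma'\in(\gamma,\alpha+\beta(G))$, and let $C'$ be the constant in (24) for $\gamma'$ and all cones with fewer inequalities. There is $c>0$ such that $\|P\|_\theta\geq c\theta^{\gamma_0}\|P\|_1$ for $P\in\mathcal P$ and $\theta\le1$. Fix $\theta$ with

$$C'\theta^{\gamma'}<\theta^\gamma,\qquad c\theta^{\gamma_0}\geq2\theta^\gamma.$$

The claim is trivial if the excess is zero, so by scaling let $\rho=1$ and $E(X,1)=1$. If the decay failed for arbitrarily large $\Lambda$, lemma 4.5(ii) would give a solution $Z$ with fewer inequalities such that $E(Z,1)\le1$ and $E(Z,\theta)\geq\theta^\gamma$. This contradicts the choice of $\theta$. Furthermore, for large $\Lambda$,

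$$\|X\|_\theta\geq2\theta^\gamma(\Lambda-1)-C_\theta\geq\Lambda\theta^\gamma.$$

This proves the claim. By iteration, $E(X,\rho')\le C(\rho'/\rho)^\gamma E(X,\rho)$ whenever $\rho$ is good and $\rho'\le\rho$.

b) *There is $\delta>0$ such that, if $\mathcal N\le\gamma$ on $(-\infty,0)$, then some radius in $[\delta,1]$ is good.*

Otherwise take counterexamples with $\delta\to0$, normalized by $M(0)=1$. They are bounded by (20), and satisfy $M(s)\geq e^{2\gamma s}$. Lemma 4.5(i) gives a nonzero limit $X$ with $\mathcal N\le\gamma$ and $\|X\|_\rho\le\Lambda E(X,\rho)$ for all $\rho<1$.

Apply the same compactness argument to the normalized dilations of $X$ at the origin. We obtain a nonzero solution satisfying the same inequality, with constant frequency $\mathcal N(-\infty)\le\gamma$. Its excess is zero by lemma 4.4, which is a contradiction.

c) If $1$ is good, (24) follows from a). Otherwise $\|X\|_1\le\Lambda E(X,1)$. Let $s_0\in[-\infty,0]$ be such that $\mathcal N\le\gamma$ for $s<s_0$ and $\mathcal N>\gamma$ for $s>s_0$. Then $M(s)\le e^{2\gamma s}M(0)$ for $s\geq s_0$. By (20),

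$$\|X\|_\rho\le C\rho^\gamma E(X,1)\quad\text{for }\rho\geq\delta e^{s_0}.$$

If $s_0$ is finite, b) provides a good radius in $[\delta e^{s_0},e^{s_0}]$, and a) takes care of the smaller radii. □

## 5 Hölder behavior of the control variable

### 5.1 Extension of the alternative system

We return to (12). Set $q$ to zero far to the left, and $v$ to zero far to the right, of the support of $\chi$. Both are now bounded with compact support, and (12) is unchanged on a neighborhood of that support.

With $\varrho:=\sqrt{t^2+z^2}$, define for bounded compactly supported $\upsilon$

$$X[\upsilon](t,z):=\int\mathcal K(t-s,z)\upsilon_s\,ds,\qquad\mathcal K(t,z):=\frac{(\varrho+t)^\alpha}{2^\alpha\Gamma(\alpha)\varrho}.$$

The kernel solves $\operatorname{div}(z^a\nabla\mathcal K)=0$, has trace $k$, and is $O(\varrho^{\alpha-1})$. If $\upsilon$ is smooth with zero mean, the maximum principle identifies $X[\upsilon]$ with the extension of $I_+\upsilon$. By approximation we get, for every $\upsilon$ and every $\Psi$ with finite energy and bounded support,

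$$\int z^a|\nabla X[\upsilon]|^2=c_\alpha\|\upsilon\|_2^2,\qquad\int z^a\nabla X[\upsilon]\cdot\nabla\Psi=c_\alpha\int\upsilon\cdot D^\alpha\operatorname{tr}\Psi\,dt.\tag{25}$$

For $\psi\in H^\alpha$ supported close to $\operatorname{supp}\chi$, set $\langle\mu,\psi\rangle:=\int q^\top D^\alpha\psi\,dt$. For smooth $\psi$ this equals $\int\psi^\top d\mu$, by Fubini's theorem. By mollification, it is nonnegative when $\psi\geq0$, and $\langle\mu,w\rangle=0$. Hence, for any $G$ and the associated scalar product, and for $\Psi$ supported near $(t_*,0)$,

$$\int z^a\nabla X[Gq]\cdot\nabla\Psi=c_\alpha\langle\mu,\operatorname{tr}\Psi\rangle,\quad\text{which is}\ \geq0\ \text{ if }w+\operatorname{tr}\Psi\geq0.\tag{26}$$

Let $\|\cdot\|_{t,\rho}$ be the norm $\|\cdot\|_\rho$ centered at $(t,0)$. Using the Euclidean norm of $\mathbb R^r$, which is uniformly equivalent to those defined by $G_t$ near $t_*$, set

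$$\mathcal E(\upsilon;t,\rho):=\rho^{-\alpha}\min_{P\in\mathcal P}\|X[\upsilon]-P\|_{t,\rho},\qquad\mathcal O(\upsilon;t,\rho):=\min_c\Big(\frac1{2\rho}\int_{t-\rho}^{t+\rho}|\upsilon-c|^2\Big)^{1/2}.$$

These are seminorms in $\upsilon$. By (25) and Poincaré's inequality, $\mathcal E(\upsilon;t,\rho)\le C\rho^{-1/2}\|\upsilon\|_2$. The next two lemmas are proved in the appendix.

**Lemma 5.1.** *Omitting the arguments $\upsilon$ and $t$, we have*

$$\mathcal E(\rho)\le C\sum_{j\geq0}2^{-j}\mathcal O(2^j\rho),\qquad\mathcal O(\rho)\le C\sum_{j\geq0}2^{-j}\mathcal E(2^j\rho).\tag{27}$$

*If $|\upsilon_s-l(s)|\le A|s-t|^{1+\varepsilon}$ on $\mathbb R$, with $l$ affine and $0<\varepsilon<\min(\alpha,1-\alpha)$, then $\mathcal E(\rho)\le CA\rho^{1+\varepsilon}$.*

**Lemma 5.2.** *Let $b>\max(\alpha,1-\alpha)$, and assume that $\mathcal E(\upsilon;t,\rho)\le A\rho^b$ for $\rho\le\bar\rho$. Then there is a unique $P_t[\upsilon]\in\mathcal P$, independent of $b$, such that*

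$$\|X[\upsilon]-P_t[\upsilon]\|_{t,\rho}\le CA\rho^{\alpha+b},\qquad\rho\le\bar\rho.$$

*Suppose that $b\le1$ and that the assumption holds for all $t$ in an open interval. Then $x:=I_+\upsilon$ is $C^1$ there, $P_t[\upsilon]=x_t+\dot x_t(\cdot-t)+n_tz^{2\alpha}$, and*

$$|\dot x_t-\dot x_{t'}|\le CA|t-t'|^{\alpha+b-1},\qquad|n_t-n_{t'}|\le CA|t-t'|^{b-\alpha}\qquad\text{if }|t-t'|\le\bar\rho/2.$$

*If $\upsilon=q$ and the interval is near $t_*$, then $\mu$ has there the density $-2\alpha n_t/c_\alpha$.*

### 5.2 Exponents below the critical one

**Proposition 5.3.** *Let $d<\beta(G_{t_*})$. Near $t_*$, the functions $q,\bar u,\mathbf y,\mathbf p$ are of class $C^d$, and $\mathcal E(q;t,\rho)\le C\rho^d$ for small $\rho$.*

*Proof.* a) Take $G=G_{t_*}$ and $\mathcal C=\mathbb R_+^r$. Let $l+nz^{2\alpha}$ achieve the minimum in $\mathcal E(e;t,\rho)$. By (26), lemma 4.1 applies, after scaling, to the pair

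$$X=X[Gq]+l,\qquad W=X[v]-nz^{2\alpha}.$$

So $X$ is within $C\rho^\alpha\mathcal E(e;t,\rho)$ of a $\mathcal C$-solution. For each $b<\beta(G_{t_*})$, proposition 4.6 then gives

$$\mathcal E(q;t,\theta\rho)\le C_b\theta^b\mathcal E(q;t,\rho)+C_{b,\theta}\,\mathcal E(e;t,\rho),\tag{28}$$

for all $\theta\in(0,1)$, $t$ near $t_*$ and small $\rho$.

b) Assume that $\Xi\in C^d$ near $t_*$, with $0<d<b<\beta(G_{t_*})$. Fix $\theta$ with $C_b\theta^{b-d}\le1/4$. Given $\varepsilon_0>0$, (14) and the boundedness of $e$ imply

$$\mathcal O(e;t,\rho)\le\varepsilon_0\mathcal O(q;t,\rho)+C\rho^d$$

for $t$ near $t_*$ and all $\rho>0$. Let $A(\rho):=\sup_{\rho'\geq\rho}(\rho')^{-d}\mathcal E(q;t,\rho')$, which is finite. As $d<1$, the two inequalities (27) give

$$\mathcal E(e;t,\rho')\le(\rho')^d\big(C_d\varepsilon_0A(\rho)+C\big),\qquad\rho'\geq\rho,$$

where $C_d$ does not depend on $\varepsilon_0$. For $\varepsilon_0$ small enough, (28) yields $A(\theta\rho)\le\frac12A(\rho)+C$. Here the constant also accounts for the radii that are too large for (28).

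Thus $A$ is bounded, uniformly in $t$. By (27), $\mathcal O(q;t,\rho)\le C\rho^d$, so $q\in C^d$ by Campanato's criterion [8]. The same holds for $\bar u$, by (13), and for $\mathbf p=\mathbf p^1+N^*q$.

c) By lemma 3.2(i), step b) applies when $d<\alpha$. By lemma 3.2(ii), if it applies to $d$, it applies to every exponent less than $\min(d+\alpha,\beta(G_{t_*}))$. Finitely many repetitions give the result. □

Take $d>\max(\alpha,1-\alpha)\geq\frac12$ in this proposition. By lemma 5.2, $\mu$ has a Hölder density, still denoted by $\mu$. By lemma 3.2(iii), $\Xi\in C^{1+\varepsilon}$. Reduce $\varepsilon$ so that $1+\varepsilon\le2d$ and $\varepsilon<\min(\alpha,1-\alpha)$.

Taylor's formula in (13) shows that $s\mapsto v_s-G_tq_s$ is affine up to $O(|s-t|^{1+\varepsilon})$. This is uniform for $t$ near $t_*$, and extends to all $s$ by boundedness. Lemma 5.1 gives

$$\mathcal E(v-G_tq;t,\rho)\le C\rho^{1+\varepsilon}.\tag{29}$$

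Hence $\mathcal E(e;t,\rho)\le|G_t-G_{t_*}|\,\mathcal E(q;t,\rho)+C\rho^{1+\varepsilon}$.

Fix $b<\beta(G_{t_*})$, and insert this bound in (28), written for a slightly larger exponent. For a suitable $\theta$ and $t$ near $t_*$, we get $\mathcal E(q;t,\theta\rho)\le\theta^b\mathcal E(q;t,\rho)+C\rho^{1+\varepsilon}$. Iterating, and using (29) again, we find $\rho_0\in(0,1]$ such that

$$\mathcal E(q;t,\rho')+\mathcal E(v;t,\rho')\le C(\rho'/\rho)^b\big(\mathcal E(q;t,\rho)+\rho\big),\qquad\rho'\le\rho\le\rho_0.\tag{30}$$

### 5.3 The critical exponent

We now subtract the expansion at a point, and compare the remainder at each scale with a solution of a model problem. The cone changes with the scale. This does no harm, because proposition 4.3 gives the same inequality for all admissible cones.

*Proof of theorem 2.2.* Set $\gamma:=\alpha+\beta$ and $\delta:=\gamma-\gamma_0>0$, and use (30) with $b:=\beta-\delta/4$. Fix $t_0$ near $t_*$ and take $G:=G_{t_0}$. All constants below are independent of $t_0$. With $\rho_j:=2^{-j}\rho_0$, define on $\Omega_1$

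$$Z_j:=\rho_j^{-\gamma}\big(X[Gq]-P_{t_0}[Gq]\big)(t_0+\rho_jt,\rho_jz),\qquad A_j:=1+\max_{j'\le j}\|Z_{j'}\|_1.$$

Define $W_j$ as $Z_j$, with $v$ in place of $Gq$. By proposition 5.3, (29) and lemma 5.2, we have $A_0\le C$ and $\|Z_j-W_j\|_1\le C2^{-j\varepsilon}$. We will show that $A_j$ is bounded.

a) *Slow growth.* If $|t-t_0|<\rho_j/2$, then $\mathcal E(q;t,\rho_j/2)\le CA_j\rho_j^\beta$. By (30), lemma 5.2 applies to $q$ and $v$ on this interval, with $A=CA_j\rho_j^{\beta-b}$ and $\bar\rho=\rho_j/2$. It gives

$$A_{j+n}\le C2^{n\delta/4}A_j.\tag{31}$$

Let $l$ be the first order Taylor polynomial of $w$ at $t_0$. The same lemma, used with the index $j-3$, gives for $j\geq3$ and $|t-t_0|\le2\rho_j$

$$|w_t-l(t)|\le CA_j\rho_j^\gamma,\qquad|\mu_t-\mu_{t_0}|\le CA_j\rho_j^{\gamma-2\alpha}.\tag{32}$$

b) *Choice of the cone.* Set

$$\Pi_{i,j}:=\rho_j^{-\gamma}\big(w_{i,t_0}+\rho_j|\dot w_{i,t_0}|+\rho_j^{2\alpha}\mu_{i,t_0}\big).$$

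Let $\Lambda$ be large compared with the constant in (32). Given $j\geq3$, let $S:=\{i:\Pi_{i,j}<\Lambda A_j\}$. An index $i\notin S$ is of one of two types.

If $\mu_{i,t_0}>0$, then $w_i$ vanishes near $t_0$, so $l_i=0$. By (32), $\mu_i>0$ and hence $w_i=0$ for $|t-t_0|\le\rho_j$. Let $S_0$ be the set of these indices.

If $\mu_{i,t_0}=0$, then $w_i\geq0$ and (32) give $w_{i,t_0}-2\rho_j|\dot w_{i,t_0}|\geq-CA_j\rho_j^\gamma$. For $|t-t_0|\le\rho_j$ it follows that

$$l_i(t)\geq\tfrac13\big(w_{i,t_0}+\rho_j|\dot w_{i,t_0}|\big)+\tfrac23\big(w_{i,t_0}-2\rho_j|\dot w_{i,t_0}|\big)\geq(\Lambda/3-C)A_j\rho_j^\gamma.$$

By (32) again, $w_i>0$ and hence $\mu_i=0$ on this interval.

Let $\mathcal C$ be the admissible cone defined by $S$ and $S_0$. Add back to $W_j$ the rescaled affine functions $l_i$, $i\in S$. The resulting trace is the rescaled $w_i$ for $i\in S$, and zero for $i\in S_0$. Add back to $Z_j$ the multiple of $z^{2\alpha}$ that corresponds to the values $\mu_{i,t_0}$, $i\in S$. The resulting density in (26) is the rescaled $\mu_i$ for $i\in S$, and zero for $i\notin S\cup S_0$.

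The corrected pair therefore satisfies the assumptions of lemma 4.1, and both corrections have norm at most $C\sum_{i\in S}\Pi_{i,j}$. So there is a $\mathcal C$-solution $\hat Z_j$ with

$$\|Z_j-\hat Z_j\|_1\le C\tau_jA_j,\qquad\tau_j:=2^{-j\varepsilon}+\sum_{i:\ \Pi_{i,j}<\Lambda A_j}\frac{\Pi_{i,j}}{A_j}.\tag{33}$$

c) *The errors are summable.* We have $\Pi_{i,j+1}\geq2^\delta\Pi_{i,j}$. With (31), this gives

$$\frac{\Pi_{i,j}}{A_j}\le C2^{-3\delta(n-j)/4}\,\frac{\Pi_{i,n}}{A_n},\qquad j\le n.$$

For any $n$ such that $\Pi_{i,n}<\Lambda A_n$, the sum of the left-hand side over $j\le n$ is at most $C\Lambda$. Hence $\sum_j\tau_j\le C$.

d) *Use of the convexity inequality.* Let $h_j$ be the value of $|Z_j|_\circ^2$ on the unit half-circle, and $\Delta_j:=h_{j+1}-h_j$. The numbers $h_j,h_{j+1},h_{j+2}$ are fixed continuous quadratic forms of $Z_j\in\mathcal H$.

By (6), proposition 4.3 applies to $\hat Z_j$, and says that $e^{2\delta s}h'(s)$ is nondecreasing for this solution. Integrate over two consecutive intervals of length $\log2$, and use (33). We obtain

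$$\Delta_{j+1}\geq4^\delta\Delta_j-C\tau_jA_j^2,\qquad j\geq3.\tag{34}$$

By (31), $|\Delta_n|\le CA_n^2=o(4^{n\delta})$. Iterating (34) and using (31) once more, we deduce

$$\Delta_j\le C\sum_{n\geq j}4^{-\delta(n-j)}\tau_nA_n^2\le C\tau_j'A_j^2,\qquad\tau_j':=\sum_{n\geq j}2^{-\delta(n-j)}\tau_n.$$

Note that $\tau_j\le\tau_j'$ and $\sum_j\tau_j'\le C$. The last inequality of (20) for $\hat Z_n$, together with (33), gives $\|Z_{n+1}\|_1^2\le Ch_n+C\tau_nA_n^2$. Summing the bounds on $\Delta_j$, we arrive at

$$A_{n+1}^2\le C+C\sum_{j=3}^n\tau_j'A_j^2.$$

The discrete Gronwall lemma shows that $A_n\le C$.

e) We have proved that $\mathcal E(q;t,\rho)\le C\min(1,\rho)^\beta$ for $t$ near $t_*$. By (29), the same holds for $v$. Lemma 5.2 gives $\mu\in C^{\beta-\alpha}$ and $w\in C^{\alpha+\beta}$, which are the last two assertions of (7).

By (27), $\mathcal O(q;t,\rho)\le C\omega_\beta(\rho)$ for $\rho\le1$. This is where the logarithm appears when $\beta=1$. Since $\sum_j\omega_\beta(2^{-j}\rho)\le C\omega_\beta(\rho)$, comparing the means of $q$ over dyadic intervals gives $|q_t-q_s|\le C\omega_\beta(|t-s|)$. As $\Xi$ is $C^1$, (13) gives the same bound for $\bar u$. A finite covering ends the proof. □

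## 6 Sharpness of the exponent

*Proof of theorem 2.3.* Write $\kappa=\kappa(G)$, $\beta=\beta(G)$, $\gamma=\alpha+\beta$ and $\nu=\beta-\alpha$, so that $\sin\pi\beta=\kappa\sin\pi\alpha$.

a) If $\kappa>0$, let $S,x_+,x_-$ achieve the maximum in (5). The two vectors are linearly independent, since $\kappa<1$. The function

$$x\mapsto\kappa\,(x^\top G_S^{-1}x)^{1/2}+x^\top G_S^{-1}x_\mp$$

is nonnegative on $\mathbb R_+^S$ and vanishes at $x_\pm$. The first order conditions at this minimum read

$$m_\pm:=G_S^{-1}(\kappa x_\pm+x_\mp)\geq0,\qquad m_\pm^\top x_\pm=0.$$

If $\kappa=0$, the same relations hold with $S=\{1\}$, $x_-=1$ and $x_+=0$.

Extend $m_\pm$ by zero outside $S$. Extend $x_\pm$ by applying $G$ to the zero extension of $G_S^{-1}x_\pm$. Then $Gm_\pm=\kappa x_\pm+x_\mp$ in $\mathbb R^r$.

b) Translate time so that $t_0=0$. Let $\chi\geq0$ be a smooth cut-off, equal to $1$ near $0$ and supported inside the time interval. With the constant $c>0$ of lemma 8.1, set

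$$w:=\chi\,(x_0+x_+t_+^\gamma+x_-t_-^\gamma),\qquad\mu:=c\,\chi\,(m_+t_+^\nu+m_-t_-^\nu).$$

Here $x_0$ vanishes on $S$, and its other components are so large that $w\geq0$. We have $\mu\geq0$ and $w_i\mu_i=0$. Define

$$\bar u:=D^\alpha w,\qquad q:=I_-\mu,\qquad u^d:=\bar u-Gq.$$

The Fourier transform of $u^d$ is $(-i\xi)^{-\alpha}(|\xi|^{2\alpha}\hat w-G\hat\mu)$. It is locally integrable, and rapidly decreasing by lemma 8.1. So $u^d\in C^\infty$.

The control $\bar u$ is continuous and its state is $w$. For any feasible $(u,y)$, integrating over the time interval gives

$$\int(\bar u-u^d)^\top G^{-1}(u-\bar u)=\int q^\top(u-\bar u)=\int\mu^\top(y-w)\geq0.$$

By strict convexity, $\bar u$ is the unique solution. Relations (4) hold with $\bar\lambda=1$ and $d\bar p=d\bar\eta=\mu^\top dt$. Also $B_t=-\mathrm{Id}$ and $R_t=G^{-1}$, so that $G_t=G$. The formulas for $w$ and $\mu$ show that their exponents cannot be increased.

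c) For small $t>0$, by formula (37) below and up to a bounded term,

$$\dot{\bar u}_t=\frac{\Gamma(\gamma+1)}{\Gamma(\beta)}\,t^{\beta-1}x_++\frac{\alpha(1+\alpha)}{\Gamma(1-\alpha)}\,x_-\int_0^\infty\frac{\chi(-s)\,s^\gamma}{(t+s)^{2+\alpha}}\,ds.$$

If $\beta<1$, the integral is equivalent to a positive multiple of $t^{\beta-1}$ as $t\downarrow0$, and $x_+,x_-$ are independent. If $\beta=1$, it is equivalent to $|\log t|$, and $x_-\neq0$. An integration in $t$ gives the result. □

## 7 Conclusion

Under (H1)–(H3), we have found the optimal interior regularity of the control and of the multipliers for state constraints of order $\alpha\in(0,1)$. The examples exhibit two mechanisms that are absent for $\alpha=1$. Entry into a boundary arc can produce a singularity $t\log t$, and passage through an obtuse corner can produce a power singularity determined by the angle.

Several questions remain open. We have not studied the end points of the time interval, nor constraints on the control. We do not know whether (H3) can be restricted to a subspace as in [4], or whether the corner singularities persist for generic data. For noninteger orders larger than one, or for constraints of different orders, the second order extension used here is not available, and a substitute for proposition 4.3 would be needed.

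## 8 Appendix

### 8.1 Homogeneous functions

**Lemma 8.1.** *Let $\alpha<\beta\le1$, $\gamma=\alpha+\beta$, $\nu=\beta-\alpha$ and $\sigma=\sin\pi\beta/\sin\pi\alpha$. Set*

$$x:=x_+t_+^\gamma+x_-t_-^\gamma,\qquad x^\sharp:=c\big((\sigma x_++x_-)t_+^\nu+(\sigma x_-+x_+)t_-^\nu\big),\qquad c:=\frac{\Gamma(\gamma+1)\sin\pi\alpha}{\Gamma(\nu+1)\sin\pi\nu}>0.$$

*If $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$, then $|\xi|^{2\alpha}\widehat{\chi x}-\widehat{\chi x^\sharp}$ is rapidly decreasing. Moreover, there is a unique $\gamma$-homogeneous solution $U$ of $\operatorname{div}(z^a\nabla U)=0$ with locally finite energy and trace $x$. Its conormal derivative is $c_\alpha x^\sharp$.*

*Proof.* At infinity, the Fourier transform of $\chi t_\pm^\lambda$ equals $\Gamma(\lambda+1)(\pm i\xi)^{-\lambda-1}$, up to a rapidly decreasing term. So the first assertion follows from

$$\sin\pi\nu\;|\xi|^{2\alpha}(i\xi)^{-\gamma-1}=\sin\pi\beta\;(i\xi)^{-\nu-1}+\sin\pi\alpha\;(-i\xi)^{-\nu-1}.\tag{35}$$

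For $\xi>0$ this is the identity $e^{-i\pi\alpha}\sin\pi\nu=\sin\pi(\alpha+\nu)-e^{i\pi\nu}\sin\pi\alpha$. For $\xi<0$ it follows by conjugation.

Since $2\alpha<\gamma<2\alpha+1$, the number $\gamma(\gamma+a)$ is not a Dirichlet eigenvalue. This gives existence and uniqueness of $U$. The difference between $U$ and the extension of $\chi x$ is a solution with zero trace near the origin. By difference quotients, all its derivatives in $t$ have finite energy there, so its conormal derivative is smooth. By the first assertion, the conormal derivative of $U$ then differs from $c_\alpha x^\sharp$ by a function that is smooth near $0$. This function is homogeneous of degree $\nu\in(0,1)$, hence zero. □

### 8.2 Excess and mean oscillation

*Proof of lemma 5.1.* By translation and scaling, let $t=0$ and $\rho=1$.

a) The functions $\mathcal K$, $(\varrho+t)^\alpha$ and $(\varrho+t)^\alpha(t-\alpha\varrho)$ are homogeneous of degrees $\alpha-1$, $\alpha$ and $\alpha+1$. Up to constant factors, each is the $t$-derivative of the next. Near $(1,0)$ they are smooth functions of $(t,z^2)$, and near $(-1,0)$ they are $z^{2\alpha}$ times such functions. Therefore, for $|s|\geq2$, the translate by $s$ of the one of degree $\lambda$ has excess $O(|s|^{\lambda-\gamma_1})$ on $\Omega_1$.

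Use this for $\mathcal K$, and use (25) for the part of $\upsilon$ in $(-2,2)$. We obtain the case $l=0$ of

$$\mathcal E(\upsilon;0,1)\le C\|\upsilon-l\|_{L^2(-2,2)}+C\int_{|s|>2}|s|^{\alpha-1-\gamma_1}|\upsilon_s-l(s)|\,ds.\tag{36}$$

For affine $l$, two integrations by parts show that $\mathcal E(l\mathbf 1_{(-R,R)};0,1)=O(R^{\alpha+1-\gamma_1})$, which tends to zero as $R\to\infty$. Applying the case $l=0$ to $\upsilon-l\mathbf 1_{(-R,R)}$ thus proves (36) for all affine $l$.

Since $\gamma_1-\alpha=1+\min(\alpha,1-\alpha)$, the last assertion of the lemma follows. Now let $l$ be the mean of $\upsilon$ over $(-2,2)$. The mean of $|\upsilon-l|$ over $(-2^j,2^j)$ is at most $C\sum_{i\le j}\mathcal O(2^i)$. So (36) gives the first inequality in (27).

b) Let $x:=I_+\upsilon$ and $E_j:=2^{j\alpha}\mathcal E(2^j)$. Let $l_j$ be the trace of the best approximation at radius $2^j$. Take a smooth $\zeta$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and supported in $(-4,4)$. For $\psi:=\zeta(x-l_2)$, the trace inequality gives $\|D^\alpha\psi\|_2\le CE_2$.

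If a function $\tilde x$ vanishes near $-\infty$ and coincides with an affine function $l$ near $t$, differentiation of (2) gives

$$\frac d{dt}D^\alpha\tilde x(t)=\frac{\alpha(1+\alpha)}{\Gamma(1-\alpha)}\int_{-\infty}^t\frac{\tilde x_s-l(s)}{(t-s)^{2+\alpha}}\,ds.\tag{37}$$

Apply this to $\tilde x=x-\psi$ and $l=l_2$. Comparing consecutive approximations, we see that the mean of $|x-l_2|$ over $(-2^j,2^j)$ is at most $C\sum_{i=2}^j2^{j-i}E_i$. Hence, on $(-1,1)$, the derivative of $\upsilon-D^\alpha\psi$ is bounded by

$$C\sum_{j\geq2}2^{-j(1+\alpha)}\sum_{i=2}^j2^{j-i}E_i\le C\sum_{i\geq2}2^{-i}\mathcal E(2^i).$$

The second inequality in (27) follows. □

*Proof of lemma 5.2.* The best approximations at radii $\rho$ and $\rho/2$ differ by at most $CA\rho^{\alpha+b}$ in the norm $\|\cdot\|_{t,\rho}$. So their coefficients of degree $\lambda\in\{0,1,2\alpha\}$ differ by at most $CA\rho^{\alpha+b-\lambda}$. As $\alpha+b>\gamma_0$, summation over dyadic radii gives $P_t[\upsilon]$ and the first estimate. Uniqueness holds because an element of $\mathcal P$ whose norm is $o(\rho^{\gamma_0})$ is zero.

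The constant term of $P_t[\upsilon]$ is $x_t$, by the continuity of $x$. Comparing $P_t[\upsilon]$ and $P_{t'}[\upsilon]$ on a half-disc of radius $|t-t'|$ gives the differentiability of $x$ and the two Hölder estimates.

Finally, let $\upsilon=q$. Apply (25) to each component, with a smooth bump of width $\rho$ centered at $(t,0)$, whose trace $\psi_\rho$ has integral $1$. We get

$$c_\alpha\int\psi_\rho\,d\mu=-2\alpha n_t+O(A\rho^{b-\alpha}).$$

So the mollifications of $\mu$ converge locally uniformly to $-2\alpha n/c_\alpha$. □
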